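# The Exact Price of Anarchy of Two-Slot Service Scheduling with Fixed Waiting Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the scheduling game of Burra, Singh and Kuri. In each slot a request of size $\psi$ arrives with probability $p$ and must be finished in that slot or the next. Service is charged at a unit price equal to the load of the slot, and a fixed cost $d$ is paid if any part of the request is deferred. Those authors found one equilibrium. We ask how inefficient the others can be. In the worst case over $p,d,\psi$ and over all subgame perfect equilibria, the price of anarchy is exactly $7/4$ when agents may randomize. For pure strategies it is exactly $13/8+\alpha/4\approx1.6832$, where $\alpha$ is the root of $8\alpha^4-28\alpha^3+22\alpha^2-8\alpha+1$ in $(0,1/4)$. Both values are approached at $d=\psi^2/2$ as $p\to1$, by equilibria in which agents use more of the history than the current backlog. If all agents follow one rule that depends only on the backlog, the ratio is at most $3/2$.

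## 1. Introduction

When service costs are convex, a user who finds a facility busy can save money by postponing part of a request. The postponed work raises the price faced by the next user, who may postpone in turn. Burra, Singh and Kuri [1] model this with Bernoulli arrivals, a two-slot deadline, quadratic service costs and a fixed waiting cost. They determine the optimal schedule, construct a symmetric equilibrium, and plot the ratio of the two costs as the price of anarchy. In the limit $p\to1$, their ratio is at most $2-1/\sqrt2\approx1.293$.

That ratio describes a single equilibrium. An agent benefits when its successor defers, so a successor can reward or punish it, and this gives rise to many other equilibria. We determine how bad the worst ones are. In these equilibria almost every request pays the waiting cost, and the deferrals turn an almost constant demand into an oscillating load.

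### 1.1 Related work

The closest work is [1]. The same authors treat linear waiting costs in [2] and quadratic waiting costs in [3]. Each of these papers constructs a particular equilibrium. We know of no earlier work that determines the worst equilibrium of the game in [1].

For splittable congestion games with affine prices and simultaneous moves, the price of anarchy is $3/2$ [4, 5]. The authors of [6] study the corresponding billing rule for electricity. These results do not apply here, since our agents move in turn and their costs jump at zero. The inefficiency of subgame perfect equilibria, called the sequential price of anarchy, was introduced in [7]. It is unbounded for unsplittable routing with linear costs [8].

Our constructions borrow two ideas. The pure equilibrium is enforced by restarting a punishment path after each deviation, as in Abreu's simple penal codes [9]. The mixed equilibrium keeps each agent indifferent so that it is willing to reward its predecessor, a device used by Bhaskar [10] for overlapping generations.

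### 1.2 Our contribution

1. We prove that every subgame perfect equilibrium costs less than $7/4$ times the optimum. The constant is sharp, even for symmetric strategies that use only the backlog and the previous slot's load.
2. We prove that the sharp constant for pure subgame perfect equilibria is $\rho\approx1.6832$. The upper bound covers every Nash equilibrium in the sense of [1]. The matching example is history dependent and eventually has period four.
3. We prove an upper bound of $3/2$ for symmetric strategies that use only the backlog. We do not claim that this bound is sharp.

**Table 1: Organization of the results**

| Equilibria | Price of anarchy | Statement |
|---|---|---|
| Symmetric, backlog only | at most $3/2$ | Proposition 3.2 |
| All | $7/4$ | Theorem 4.1 |
| Pure | $\rho\approx1.6832$ | Theorem 5.1 |

### 1.3 Applications and motivation

A charging station or data center must decide what to show arriving users. The previous slot's price looks harmless, since it does not enter a new user's cost. Yet among symmetric equilibria, showing it in addition to the backlog raises the worst ratio from at most $3/2$ to $7/4$.

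The waiting cost also has a side effect. It is meant to discourage deferral, but it makes the threat "I will not defer" credible. This threat is what holds agents to the wasteful schedules below.

## 2. System Model

We use the model of [1]. We measure service in units of $\psi$ and cost in units of $\psi^2$. Thus $\psi=1$, and $d>0$ stands for $d/\psi^2$. Throughout, $q=1-p$ and $t_+=\max\{t,0\}$.

### 2.1 Service request model

Each slot independently brings one agent with probability $p\in(0,1)$. The system starts empty. An arriving agent finds a backlog $x\in[0,1]$, which must be served in the current slot. It defers an amount $u\in[0,1]$ of its own request to the next slot, so the current load is $x+1-u$.

### 2.2 Cost model

The unit price in a slot equals its load, and an agent with $u>0$ also pays $d$. (We charge $d$ for every $u>0$, including $u=1$, as in the Bellman equation and the agent costs of [1].) Let $w$ be the expected amount deferred by the next slot's agent, given that one arrives. The expected cost of the current agent is
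$$
(1-u)(1-u+x)+u\big(u+p(1-w)\big)+d\mathbf 1_{\{u>0\}}=1+x-\big[f(x,u,w)-d\mathbf 1_{\{u>0\}}\big],
$$
where
$$
f(x,u,w)=u\big(2+x-2u-p(1-w)\big).
$$
We call the bracketed quantity the agent's *gain*. A strategy assigns a distribution of $u$, measurably, to each history of arrivals and deferrals. The *social cost* of a strategy profile is the upper limit of the expected total cost per slot.

#### 2.2.1 Optimal scheduling

A *busy period* is a maximal run of slots with arrivals. Fix a profile and a history at which a busy period begins. Let $x_0=0$, and let $x_1,x_2,\dots$ be the possibly random amounts that successive agents would defer if arrivals never stopped. Put $y_k=1-x_k$, and write $\mathbb E_k$ for expectation given $x_1,\dots,x_k$. The gain and cost of the $k$th agent are
$$
g_k=f(x_{k-1},x_k,\mathbb E_kx_{k+1})-d\mathbf 1_{\{x_k>0\}},\qquad c_k=1+x_{k-1}-g_k .
$$
For a bounded sequence, define $\langle z_k\rangle=q\sum_{k\ge1}p^{k-1}\mathbb Ez_k$. Then
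$$
\langle z_{k-1}\rangle=q\,\mathbb Ez_0+p\langle z_k\rangle. \tag{1}
$$
We call $C=\langle c_k\rangle$ the *cost per request* of the busy period.

**Lemma 2.1.** *If $C_1\le C\le C_2$ at every history at which a busy period begins, then the social cost lies in $[pC_1,pC_2]$.*

*Proof.* See Appendix A. ∎

**Lemma 2.2.** *For every profile,*
$$
C=1+\big\langle 2y_k(y_k-y_{k-1})+d\mathbf 1_{\{y_k<1\}}\big\rangle. \tag{2}
$$
*The least social cost is $pC^*$, where $C^*=\min\{1,\;1+d-q/(1+\sqrt q)\}$.*

*Proof.* See Appendix A. ∎

The optimal policy behind this value is that of [1, Theorem 3.1]. We include a short proof for completeness.

#### 2.2.2 Equilibrium for selfish agents

An *equilibrium* means a subgame perfect equilibrium: after every history, the arriving agent almost surely chooses an action of maximum gain, given the strategies of the others. It is *pure* if no agent randomizes. The Nash equilibria of [1] are the pure equilibria in which actions depend only on the slot and the backlog.

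The *price of anarchy* of a class of equilibria is the supremum of the social cost divided by $pC^*$, over all $p$, $d$ and all equilibria in the class.

Let
$$
B(x)=\max_uf(x,u,0)=\frac{(1+q+x)^2}{8},\qquad V(x)=(B(x)-d)_+ .
$$
An agent can always choose $u=0$, and $f$ is nondecreasing in $w$. Hence in every equilibrium, almost surely,
$$
g_k\ge V(x_{k-1})\ge0. \tag{3}
$$
All bounds on $C$ below hold for every busy period.

## 3. Bounds for Special Cases

We first dispose of large waiting costs and of the parameters for which deferral lowers the optimal cost.

**Proposition 3.1.** *Every equilibrium has the following properties.*

*(a) If $d>1/2$, no request is deferred and $C=C^*=1$.*

*(b) $C\le 3/2+d-q$.*

*(c) If $C^*<1$, then $C\le\frac53C^*$.*

*Proof.* See Appendix B. ∎

**Proposition 3.2.** *In an equilibrium in which all agents use the same, possibly randomized, function of the backlog, $C\le\frac32C^*$.*

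*Proof.* See Appendix B. ∎

## 4. Mixed Equilibria

By Proposition 3.1, it remains to bound $C$ when $d\le1/2$. In this range put
$$
\eta=\tfrac12-d,\qquad D=1-d .
$$

### 4.1 An upper bound

We combine two estimates. If backlogs are small on average, the cost is small because $c_k\le1+x_{k-1}$. If backlogs are large on average, the load cannot fluctuate much. The second estimate uses the functions
$$
P(y)=-2y(D-y)_+,\qquad Q(y,z)=2y^2-2yz-2Dy-P(y)+P(z).
$$

**Lemma 4.1.** *Let $d\le1/2$ and $y,z\in[0,1]$. Suppose that $z=1$ or $(1-z)(1+2z-y)\ge d$.*

*(a) If $y\le D$ or $3y(1-y)\ge d$, then $Q(y,z)\le0$.*

*(b) Otherwise, $Q(y,z)\le d-(1-y)(1+2y-z)$.*

*Proof.* See Appendix C. ∎

**Proposition 4.1.** *If $d\le1/2$, every equilibrium satisfies*
$$
C\le\frac74-\frac{5q+2p\eta}{8(1+p\eta)} .
$$

*Proof.* See Appendix C. ∎

### 4.2 A matching equilibrium

Take $d=1/2$ and $p\ge9/10$. Put $\Gamma(x)=\max\{1/2,B(x)\}$, so that $V=\Gamma-1/2$. Note that $\Gamma(x)=1/2$ exactly when $x\le p$.

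The natural punishment for a deviation is that the successor defers nothing. By (3), this is not credible when the successor's backlog exceeds $p$. In that case the successor will defer a small amount and be rewarded for it. The next lemma shows that this suffices.

**Lemma 4.2.** *Let $d=1/2$ and $p\ge9/10$.*

*(a) If $w=0$, or if $u>p$ and $w\le1/4$, then $f(x,u,w)\le\Gamma(x)$.*

*(b) If $x>p$, then $f(x,1/4,3/4)\ge\Gamma(x)$.*

*Proof.* See Appendix D. ∎

Let $b=(3+\sqrt3)/6$, so that $b(1-b)=1/6$. For $x>p$, let $a(x)\in[1-b,1/4]$ solve $f(x,a(x),b)=\Gamma(x)$. An agent with backlog $x>0$ can compute its predecessor's backlog $x'$ from the previous load $x'+1-x$. All agents use the following strategy.

1. If $x=0$, defer $1/2$.
2. If $x=1/2$ and $x'=0$, defer $1$.
3. If $x=1$ and $x'\ge1/2$, defer $1$ or $a(1)$ at random, with mean $w$ such that $f(x',1,w)=\Gamma(x')$.
4. If $x'>p$ and $x=a(x')$, defer $b$.
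5. If $x=b$ and $x'\in[1-b,1/4]$, defer $1$ or $0$ at random, with mean $w$ such that $f(x',b,w)=1/2$.
6. In all other cases, defer $0$ if $x\le p$, and $a(x)$ if $x>p$.

**Proposition 4.2.** *For $d=1/2$ and $p\ge9/10$, this strategy is well defined and forms an equilibrium. Its cost per request tends to $7/4$ as $p\to1$.*

*Proof.* See Appendix D. ∎

### 4.3 Price of anarchy for the general case

**Theorem 4.1.** *For all $p\in(0,1)$ and $d>0$, every equilibrium has social cost less than $7/4$ times the optimum. The price of anarchy is exactly $7/4$. It remains $7/4$ for symmetric equilibria that depend only on the backlog and the previous slot's load.*

*Proof.* If $d>1/2$ or $C^*<1$, use Proposition 3.1. Otherwise $C^*=1$ and Proposition 4.1 applies. Lemma 2.1 turns these into bounds on the social cost. Since $C^*\le1$, Proposition 4.2 shows sharpness. ∎

## 5. Pure Equilibria

The polynomial $8t^4-28t^3+22t^2-8t+1$ is decreasing on $[0,1/4]$ and changes sign between $0.232$ and $0.233$. Let $\alpha$ be its root there, and put
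$$
\tau=\frac1{4\alpha}-\frac12,\qquad\gamma=\alpha+\tau,\qquad\rho=\frac{13}8+\frac\alpha4 .
$$
Then $0.572<\tau<0.578$, $0.8<\gamma<0.81$ and $\rho>1.683$. These numbers satisfy
$$
\alpha(1+2\tau)=\tfrac12,\qquad\gamma(2+\alpha-2\gamma)=\tfrac12,\qquad\tau^2+(1-\gamma)^2=\tfrac14+\tfrac\alpha2 . \tag{4}
$$
The second equation is the quartic after clearing denominators. The third follows from the first two and the identity
$$
(z'-z)^2+(1-z')^2+z'(2+z-2z')=1-z(z'-z). \tag{5}
$$

### 5.1 A periodic equilibrium

**Proposition 5.1.** *For $d=1/2$ and $p\ge9/10$, there is a pure equilibrium in which the agents of every busy period defer*
$$
\tfrac12,\ 1,\quad 1,\gamma,\alpha,\gamma,\quad 1,\gamma,\alpha,\gamma,\quad\dots
$$
*Its cost per request tends to $\rho$ as $p\to1$.*

*Proof.* See Appendix E. ∎

### 5.2 An upper bound

To show that this cycle is the worst, we view a pure equilibrium path as a path for $p=1$ in which each agent has its own, smaller, waiting cost. We then cut the path at its local minima and bound the cost of each piece.

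**Proposition 5.2.** *For all $p$ and $d$, every pure equilibrium satisfies $C\le\rho$.*

*Proof.* See Appendix F. ∎

### 5.3 Price of anarchy for pure strategies

**Theorem 5.1.** *For all $p\in(0,1)$ and $d>0$, every pure equilibrium has social cost at most $\rho$ times the optimum. The price of anarchy of pure equilibria is exactly $\rho$.*

*Proof.* If $C^*<1$, use Proposition 3.1(c) and $5/3<\rho$. Otherwise use Proposition 5.2. Lemma 2.1 and Proposition 5.1 complete the proof. ∎

## 6. Comparative Numerical Evaluation

Table 2 compares three equilibria in the limit $p\to1$, where the optimal cost per request is $1$. All entries are evaluated from closed forms. The first row uses [1, Theorem 4.1], under which requests are deferred in this limit for $d<1-1/\sqrt2$.

**Table 2: Costs per request as $p\to1$**

| Equilibrium | Long-run backlogs | Service | Waiting | Total |
|---|---|---|---|---|
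| That of [1], at its worst $d$ | $0.586$ | $1$ | $0.293$ | $1.293$ |
| Proposition 5.1 | $1,\ 0.806,\ 0.233,\ 0.806$ | $1.183$ | $0.5$ | $1.683$ |
| Proposition 4.2 | $0.211,\ 0.789$, then a random run of $1$s | $1.25$ | $0.5$ | $1.75$ |

In the first row the whole loss is waiting cost. In the other two, deferral also raises the service cost. For instance, the loads in the periodic equilibrium are about $1.19$, $1.57$, $0.43$ and $0.81$, although one unit arrives in each of these slots. By Proposition 3.1(a), all inefficiency disappears as soon as $d$ exceeds $1/2$.

## 7. Conclusion

We determined the price of anarchy of two-slot service scheduling with fixed waiting costs over subgame perfect equilibria. It is $7/4$ in general (Theorem 4.1) and $\rho\approx1.6832$ for pure strategies (Theorem 5.1). The extremal equilibria use history beyond the backlog and rely on how indifferent agents break ties. The exact value for strategies that use only the backlog remains open. For symmetric ones it is at most $3/2$ (Proposition 3.2).

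## Appendix A. Proofs of Lemmas 2.1 and 2.2

**Lemma 2.1.** A busy period has a $k$th agent with probability $p^{k-1}$, independently of the sequence $(x_j)$. Its expected total cost, given the history at its start, is therefore $C/q$. A busy period begins in each slot after the first with probability $pq$.

The cost per slot is bounded, and the remaining length of a busy period is geometric. So the expected cost of the first $N$ slots differs by $O(1)$ from that of the busy periods beginning in those slots. Divide by $N$ and let $N\to\infty$. ∎

**Lemma 2.2.** Expanding the agent's cost gives
$$
\mathbb Ec_k=\mathbb E\big[1+2y_k^2-(y_k-py_{k+1})-y_{k-1}y_k-py_ky_{k+1}+d\mathbf 1_{\{y_k<1\}}\big].
$$
By (1) and $y_0=1$,
$$
\langle y_k-py_{k+1}\rangle=q\,\mathbb Ey_1=\langle y_{k-1}y_k\rangle-p\langle y_ky_{k+1}\rangle. \tag{6}
$$
This proves (2).

Let $r=1/(1+\sqrt q)$. Then $1/r+pr=2$ and $(1-r)^2/r=qr$. Using (1) once more, we can rewrite (2) as
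$$
C=1-qr+\big\langle(y_k-ry_{k-1})^2/r+d\mathbf 1_{\{y_k<1\}}\big\rangle .
$$
The averaged term is at least $d$ if $y_k<1$, and at least $qr$ if $y_k=1$. Hence $C\ge C^*$. Equality holds for one of the schedules $y_k=1$ and $y_k=r^k$. Now apply Lemma 2.1. ∎

## Appendix B. Proofs of Propositions 3.1 and 3.2

Write $\xi=\sqrt q$, and recall that $\xi^2(1-\xi)\le4/27$.

**Proposition 3.1.** (a) We have $f(0,u,w)\le2u(1-u)\le1/2<d$. So an agent with no backlog defers nothing, and $C=1$. Also $C^*=1$, since $q/(1+\xi)\le1/2$.

(b) By (3), $c_k\le1+d+x_{k-1}-B(x_{k-1})$. The function $x-B(x)$ is increasing on $[0,1]$, and $x_0=0$. Therefore
$$
C\le d+q(1-B(0))+p(2-B(1))=d+\tfrac32-\tfrac98q+\tfrac18q^2\le d+\tfrac32-q .
$$

(c) Here $C^*=1+d-q/(1+\xi)$, so (b) gives
$$
\tfrac53C^*-C\ge\frac16-\frac{\xi^2(2/3-\xi)}{1+\xi}\ge\frac16-\frac4{27}>0 .\qquad∎
$$

**Proposition 3.2.** Let $w(u)$ be the mean amount deferred at backlog $u$, and put
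$$
G(x)=\sup_u\big[f(x,u,w(u))-d\mathbf 1_{\{u>0\}}\big].
$$
The bracket is affine in $x$ with slope $u$. So $G$ is convex and Lipschitz. Almost surely, $g_k=G(x_{k-1})$ and $x_k$ is a subgradient of $G$ at $x_{k-1}$.

Let $t\in(0,x_n)$ be a point where $G$ is differentiable, and let $k$ be the first index with $x_k\ge t$. Then $x_{k-1}<t$, so $G'(t)\ge x_k\ge t$. Integrating gives $G(x_n)\ge G(0)+x_n^2/2$. Hence
$$
c_{n+1}\le1+x_n-x_n^2/2-G(0)\le\tfrac32-G(0).
$$
Since $c_1=1-G(0)$, we obtain $C\le\frac32-\frac q2-G(0)$.

If $C^*=1$, use $G(0)\ge0$. Otherwise use $G(0)\ge B(0)-d\ge\frac18+\frac q4-d$, which gives
$$
\tfrac32C^*-C\ge\frac18-\frac34\cdot\frac{\xi^2(1-\xi)}{1+\xi}\ge\frac18-\frac19>0.\qquad∎
$$

## Appendix C. Proofs of Lemma 4.1 and Proposition 4.1

**Lemma 4.1.** Write $R=d-(1-y)(1+2y-z)$, and recall that $D\ge1/2$.

*Case 1: $y\le D$.* Then $Q=-2yz+P(z)\le0$.

*Case 2: $y>D$ and $z\ge D$.* Both conclusions hold, because
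$$
Q=2y(y-z-D)\le0,\qquad Q-R=D-z+y(1-z-2D)\le0 .
$$

*Case 3: $y>D>z$.* Now $Q/2=y^2-yz+z^2-D(y+z)$. Since $z<1$, the hypothesis gives
$$
(1-z)(1+2z-y)\ge d,\quad\text{that is,}\quad D\ge y-z+z(2z-y). \tag{7}
$$

Suppose first that $3y(1-y)<d$. Then $y>3/4$, so $(1-z)(1+2z-y)$ is increasing in $z$ on $[0,1-y]$. Its value at $z=1-y$ is $3y(1-y)<d$. Thus (7) forces $y+z>1$, and
$$
Q-R=2D(1-y-z)-\big[(1-z)(1+2z-y)-d\big]\le0 .
$$

Suppose next that $3y(1-y)\ge d$. There are three possibilities.

- Let $z\ge1-y$. The expression for $Q/2$ is convex in $z$. It equals $d-3y(1-y)\le0$ at $z=1-y$, and $y(y-2D)\le0$ at $z=D$. So it is nonpositive in between.
- Let $z<1-y$ and $2z\le y$. Substituting (7) gives $Q/2\le z(2z-y)(1-y-z)\le0$.
- Let $z<1-y$ and $2z>y$. Then $(2y-z)(y-2z)\le0$, which says that $y^2-yz+z^2\le(y+z)^2/3$. Hence $Q/2\le(y+z)(1/3-D)\le0$. ∎

**Proposition 4.1.** If $y_{k+1}<1$, then (3) gives $f(x_k,x_{k+1},1)\ge d$. So the pair $(y_k,y_{k+1})$ almost surely satisfies the hypothesis of Lemma 4.1. We claim that
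$$
p\,\mathbb E_kQ(y_k,y_{k+1})+q\big[2y_k^2-2y_k-P(y_k)\big]\le d\mathbf 1_{\{y_k=1\}}. \tag{8}
$$
The bracket equals $-2y_k\min\{d,1-y_k\}\le0$. This settles (8) in case (a) of the lemma. It also settles the case $y_k=1$, where (b) gives $Q\le d$.

In the remaining case, (b) applies and $D<y_k<1$. From $g_k\ge0$ and $x_{k-1}\le1$ we get
$$
(1-y_k)(1+2y_k-p\,\mathbb E_ky_{k+1})\ge d .
$$
Hence $\mathbb E_kQ\le q(1-y_k)$, and the left side of (8) is at most $q(1-y_k)(p-2y_k)\le0$. This proves (8).

Put $\lambda=2pD+2q=1+q+2p\eta$. Then (8) reads
$$
\mathbb E_k\big[2y_k^2-2py_ky_{k+1}+d\mathbf 1_{\{y_k<1\}}\big]\le d+\lambda y_k+P(y_k)-p\,\mathbb E_kP(y_{k+1}).
$$
Averaging, and using (1), (2) and (6), we obtain
$$
C\le1+d+\lambda\langle y_k\rangle-q\,\mathbb E[2y_1-P(y_1)] .
$$
If $y_1\ge D$, then $2y_1-P(y_1)\ge1\ge d(2-d)$. If $y_1<D$, then $g_1\ge0$ gives $2y_1(1-y_1)\ge d$, and so
$$
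2y_1-P(y_1)=2y_1(1-y_1)+2Dy_1\ge d+Dd=d(2-d).
$$
Together with $c_k\le1+x_{k-1}$, this yields the two estimates
$$
C\le1+d-qd(2-d)+\lambda\langle y_k\rangle,\qquad C\le1+p-p\langle y_k\rangle .
$$
Multiply the first by $p$, the second by $\lambda$, and add. Since $p+\lambda=2(1+p\eta)$,
$$
\begin{aligned}
2(1+p\eta)\big(\tfrac74-C\big)&\ge p\big(\tfrac14+\eta+qd(2-d)\big)+\lambda\big(q-\tfrac14\big)\\
&=\tfrac q2+q^2+pq(1-d^2)+\tfrac{p\eta}2\ \ge\ \tfrac{5q}4+\tfrac{p\eta}2 .\qquad∎
\end{aligned}
$$

## Appendix D. Proofs of Lemma 4.2 and Proposition 4.2

**Lemma 4.2.** (a) For $w=0$, use the definition of $B$. For $u>p$ and $w\le1/4$,
$$
f(x,u,w)\le u\big(3-\tfrac34p-2u\big)\le p\big(3-\tfrac{11}4p\big)\le0.4725 .
$$

(b) We have $8\big[f(x,\frac14,\frac34)-B(x)\big]=3+2x-\frac p2-(2+x-p)^2$. This is decreasing in $x$, and at $x=1$ it equals $\frac12-\frac72q-q^2>0$. ∎

**Proposition 4.2.** *The strategy is well defined.* Let $x>p$. The function $f(x,\cdot,b)$ is increasing on $[0,1/4]$. At $1/4$ it is at least $\Gamma(x)$, by Lemma 4.2(b) and $b>3/4$. Also
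$$
f(x,1-b,b)=\tfrac12+(1-b)\big(x-1+q(1-b)\big)\le\tfrac12+\tfrac12(x-p)\le B(x).
$$
So $a(x)$ exists, is unique, and is continuous in $x$. Moreover, $a(1)\to1-b$ as $p\to1$.

The mean required in rule 3 is attainable because
$$
f(x',1,a(1))\le1-\tfrac34p<\Gamma(x')\le x'=f(x',1,1).
$$
The mean required in rule 5 is attainable because
$$
f(x',b,0)\le B(x')\le\tfrac12=3b(1-b)\le f(x',b,1).
$$

*It is an equilibrium.* Call an action $u$ at backlog $x$ *rewarded* if it makes the successor apply one of rules 2–5. By construction, every rewarded action has gain exactly $V(x)$. Any other positive action makes the successor apply rule 6, so its gain is at most $V(x)$ by Lemma 4.2(a). The action $0$ has gain $0\le V(x)$.

Every action prescribed by rules 1–6 is either rewarded, or is $0$ at a backlog $x\le p$, where $V(x)=0$. So every prescribed action is optimal.

*Its cost.* Write $a=a(1)$. The pairs $(x_{k-1},x_k)$ form a Markov chain on the seven states
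$$
(0,\tfrac12),\ (\tfrac12,1),\ (1,1),\ (1,a),\ (a,b),\ (b,1),\ (b,0).
$$
As $p\to1$, its transition probabilities converge to the following.

- The moves $(b,0)\to(0,\frac12)\to(\frac12,1)\to(1,1)$ and $(1,a)\to(a,b)\to(b,1)$ have probability one.
- From $(b,1)$, the chain moves to $(1,1)$ with probability $1/(2b)$, and otherwise to $(1,a)$.
- From $(1,1)$, it moves to $(1,a)$ with probability $1/(2b)$, and otherwise stays.

The limiting chain has a unique stationary distribution, which is uniform on $(1,1),(1,a),(a,b),(b,1)$.

Let $M_p$ be the transition matrix and $\nu_0$ the initial distribution. The distribution $\nu_p$ used in the average $\langle\cdot\rangle$ satisfies $\nu_p=q\nu_0+p\nu_pM_p$. So every limit point of $\nu_p$ is stationary for the limiting chain, and
$$
\langle x_k\rangle\to\tfrac14\big(1+(1-b)+b+1\big)=\tfrac34 .
$$
Finally, $C=1+p\langle x_k\rangle-\langle g_k\rangle$ and $0\le g_k\le V(1)\to0$. Hence $C\to7/4$. ∎

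## Appendix E. Proof of Proposition 5.1

Each busy period starts on the stated path. Whenever an agent departs from the current path by deferring $u$, the path for the following agents is replaced by
$$
0,0,0,\dots\quad\text{if }u\le p,\qquad\qquad\tfrac14,\tfrac34,1,1,\dots\quad\text{if }u>p .
$$
By Lemma 4.2(a), a deviation at backlog $x$ gains at most $V(x)$. We check that following the path gains at least $V(x)$. This is clear on the zero path. On the other paths we need $f(x,u,w)\ge\Gamma(x)$ for each consecutive triple $(x,u,w)$.

Write
$$
f(x,u,w)=F(x,u,w)+qu(1-w),\qquad F(x,u,w)=u(1+x+w-2u). \tag{9}
$$
Lemma 4.2(b) covers $(x,\frac14,\frac34)$ with $x>p$. By (4), the other triples have these values of $F$.

| Triple | $F$ |
|---|---|
| $(0,\frac12,1)$, $(\frac12,1,1)$, $(1,\gamma,\alpha)$, $(\gamma,\alpha,\gamma)$, $(\alpha,\gamma,1)$ | $\frac12$ |
| $(1,1,\gamma)$, $(\gamma,1,\gamma)$ | $\gamma$, $2\gamma-1$ |
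| $(\frac14,\frac34,1)$, $(\frac34,1,1)$, $(1,1,1)$ | $\frac9{16}$, $\frac34$, $1$ |

All values are at least $1/2$, which suffices when $x\le p$. When $x=1$ we need $f\ge\frac12+\frac q2+\frac{q^2}8$. This is clear for $(1,1,\gamma)$ and $(1,1,1)$. It holds for $(1,\gamma,\alpha)$ because $q\gamma(1-\alpha)>0.6q$. So the profile is an equilibrium.

Over one period, the sum of $2y_k(y_k-y_{k-1})$ equals the sum of $(y_k-y_{k-1})^2$, which is $2\tau^2+2(1-\gamma)^2$. By (2) and (4),
$$
C\to\tfrac32+\tfrac12\big(\tfrac14+\tfrac\alpha2\big)=\rho .\qquad∎
$$

## Appendix F. Proof of Proposition 5.2

Suppose that $C>\rho$ for some busy period of a pure equilibrium. We show that
$$
\sum_{k=1}^nc_k\le\rho n\qquad\text{for all }n. \tag{10}
$$
This is a contradiction, because $C=q^2\sum_{n\ge1}p^{n-1}\sum_{k\le n}c_k$ and $q^2\sum_{n\ge1}np^{n-1}=1$.

Put $\mu=\rho-1=\frac58+\frac\alpha4>0.683$.

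### F.1 Parameters and individual waiting costs

Since $C>1.683$, Proposition 3.1 gives $d\le1/2$ and $\eta+q<0.317$. Proposition 4.1 gives $5q+2p\eta<0.536(1+p\eta)$, so $q<1/9$. Define
$$
\varepsilon=\frac{q(5+q)}8,\qquad\delta=d-\varepsilon,\qquad\Delta=1-\delta=\tfrac12+\eta+\varepsilon .
$$
Then $\varepsilon\le0.64q$, and hence
$$
\varepsilon<0.072<\tau-\tfrac12,\qquad0.183<\delta\le\tfrac12,\qquad2\varepsilon+\tfrac\eta2<0.1585+0.78q<\tfrac14 . \tag{11}
$$

The path $(x_k)$ is deterministic. With $F$ as in (9), put
$$
s_k=x_k-x_{k-1},\qquad F_k=F(x_{k-1},x_k,x_{k+1})=x_k(1+s_{k+1}-s_k),
$$
$$
d_k=F_k-g_k=d\mathbf 1_{\{x_k>0\}}-qx_k(1-x_{k+1}).
$$
If $x_k>0$, then (3) gives $f(x_{k-1},x_k,x_{k+1})\ge B(x_{k-1})$. It follows that
$$
px_k(1-x_{k+1})\le\frac{(2+x_{k-1})^2-(2+x_{k-1}-p)^2}8\le\frac{p(5+q)}8 .
$$
Together with $g_k\ge0$, this gives
$$
0\le d_k\le\min\{d,F_k\}\ \text{ for all }k,\qquad F_k\ge d_k\ge\delta\ \text{ if }x_k>0. \tag{12}
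$$
Summing $c_k=1+x_{k-1}-F_k+d_k$ by parts, we get
$$
\sum_{k=1}^nc_k=n+\sum_{k=1}^ns_k^2+\sum_{k=1}^{n-1}d_k+e_n, \tag{13}
$$
where
$$
e_n=d_n-x_n(1+s_{n+1})=-g_n-x_ns_n .
$$

### F.2 Cutting the path into hills

Split $s_1,\dots,s_n$ into maximal runs of nonnegative steps and maximal runs of negative steps. Call these runs *sides*. The first side is nonnegative. A nonnegative side together with the negative side that follows it is a *hill*. If $s_n\ge0$, one last side is left over.

Put $\theta=2\alpha d$. Then $\theta\le\min\{\alpha,d/2\}$, and $\theta(\frac12+\tau)=d/2$ by (4). Define
$$
h(z,t)=\begin{cases}z(\frac12+t),&z<\theta,\\ d/2,&z\ge\theta.\end{cases}
$$
In both cases
$$
h(z,t)\le\tfrac d2+\theta(t-\tau)_+ . \tag{14}
$$
The *share* of a side is $h(z,t)$, where $z$ is its lower endpoint and $t$ is the absolute size of the step at that endpoint.

If $s_k<0\le s_{k+1}$, then $F_k=x_k(1+|s_k|+|s_{k+1}|)$. By (12), $d_k$ is then at most the sum of the shares of the two sides that meet at $x_k$.

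The *weight* $W$ of a hill, or of the leftover side, is the sum of its squared steps, of the $d_k$ at its interior points, and of the shares of its sides. By (13),
$$
\sum_{k=1}^nc_k\le n+\sum W+e_n . \tag{15}
$$

### F.3 One side

Read a side from the bottom as $z_0\le z_1\le\dots\le z_m$, with steps $t_j=z_j-z_{j-1}$. Relabel the numbers $d_k$ accordingly. Let $J$ consist of $1,\dots,m-1$, together with $m$ if $t_m>1/2$. Define
$$
X=\sum_{j=1}^mt_j^2+h(z_0,t_1)-\sum_{j\in J}\big(\tfrac12-d_j\big).
$$
Each subtracted term is nonnegative.

**Lemma F.1.** $X\le(1+\alpha)/2$.

*Proof.* By (12), $d_j\le z_j(2+z_{j-1}-2z_j)$. The steps below $t_j$ sum to $z_{j-1}-z_0$, and those above it sum to at most $1-z_j$. So (5) gives
$$
\sum_it_i^2+d_j\le(z_{j-1}-z_0)^2+1-z_{j-1}t_j .
$$
If $j=1$ or $t_j\ge1/2$, then $z_{j-1}-z_0\le t_j$, and therefore
$$
\sum_it_i^2+d_j\le1-z_0t_j. \tag{16}
$$

*Case 1: $z_0<\theta$.* If $1\in J$, then (16) with $j=1$ gives $X\le(1+z_0)/2$. Otherwise $m=1$ and $t_1\le1/2$, so $X\le\frac14+\frac d2\le\frac12$ by (14).

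*Case 2: $z_0\ge\theta$ and some $t_j\ge\tau$.* Then $j\in J$, and (16) gives $X\le\frac12-\theta\tau+\frac d2=(1+\theta)/2$.

*Case 3: $z_0\ge\theta$ and all $t_j<\tau$.* The steps sum to at most $1-\theta$, which lies in $[\tau,2\tau]$. By convexity and (4),
$$
\sum_jt_j^2\le\tau^2+(1-\theta-\tau)^2=\tau^2+(1-\gamma+2\alpha\eta)^2\le\tfrac14+\tfrac\alpha2+\tfrac\eta2 .
$$
The last step uses $2\alpha<1/2$ and $2(1-\gamma)+2\alpha\eta<1$. Adding the share $\frac d2=\frac14-\frac\eta2$ proves the claim. ∎

### F.4 One hill

**Lemma F.2.** *A hill with $\ell$ steps has weight $W\le\ell\mu$.*

*Proof.* The peak $z$ is positive, since a negative step follows it. Let $\sigma,\sigma'$ be the sizes of the two steps at the peak, and let $d_{\rm top}$ be its $d_k$. Its $F_k$ equals $z(1-\sigma-\sigma')$. So (12) gives
$$
\sigma+\sigma'\le\Delta<1,\qquad d_{\rm top}\le\min\{d,1-\sigma-\sigma'\}. \tag{17}
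$$
In particular, the peak belongs to $J$ for at most one of the two sides. If $X,X'$ are the values of these sides, then
$$
W\le X+X'+\tfrac{\ell-1}2 . \tag{18}
$$

*Case $\ell\ge4$.* Lemma F.1 gives $W\le\frac\ell2+\frac12+\alpha\le\ell\mu$.

For shorter hills, define
$$
\omega(t)=t^2+\theta(t-\tau)_+,\qquad\varphi(t)=\omega(t)+\min\{d,1-t\}+\tfrac d2 .
$$
The function $\varphi$ is nondecreasing on $[0,1]$, because $1-d\ge1/2$. By (11), $(\Delta-\tau)_+\le\eta$. Also $\theta\le\frac14-\frac\eta2$. So for $0\le t\le\Delta$,
$$
\begin{aligned}
\varphi(t)\le\varphi(\Delta)&\le1+(\eta+\varepsilon)^2-\tfrac\eta2+\big(\tfrac14-\tfrac\eta2\big)\eta\\
&=1+\varepsilon^2+\eta\big(2\varepsilon+\tfrac\eta2-\tfrac14\big)<1.006 .
\end{aligned} \tag{19}
$$

*Case $\ell=2$.* The function $\omega$ is superadditive. By (14), (17) and (19),
$$
W\le\varphi(\sigma+\sigma')+\tfrac d2<1.256<2\mu .
$$

*Case $\ell=3$.* Name the sides so that one has the single step $\sigma'$, and the other has lower step $t$ and upper step $\sigma$. Let $z_{\rm mid}$ be the middle point of the longer side, and let $d_{\rm mid}$ be its $d_k$. It suffices to show that $W<2.049$, since $2.049<3\mu$.

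If $\sigma>1/2$, then $\sigma'<\Delta-\frac12<\frac13$. The short side then has $X'\le\frac19+\frac14$, and (18) with Lemma F.1 gives $W<2$.

Now let $\sigma\le1/2$. Write $W=U+U'$, where $U'$ consists of $\sigma'^2$, $d_{\rm top}$ and the share of the short side. Put $v=\max\{\sigma+\sigma',1-d\}\le\Delta$. Then $\sigma'\le v-\sigma$ and $d_{\rm top}\le\min\{d,1-v\}$. Hence
$$
U'\le\varphi(v)-\sigma(2v-\sigma)\le1.006-\sigma(2-2d-\sigma). \tag{20}
$$

Suppose that $0.09\le\sigma\le1/2$. For the longer side, $U=X+\frac12\le1+\frac\alpha2$. So
$$
W\le1.1165+1.006-\sigma(1-\sigma)<2.041 .
$$

Suppose finally that $\sigma<0.09$, and put $\bar t=t/(1+\sigma)$. Since $z_{\rm mid}\le1-\sigma$, the $F_k$ at the middle point is
$$
z_{\rm mid}(1+\sigma)(1-\bar t)\le1-\bar t .
$$
So $d_{\rm mid}\le\min\{d,1-\bar t\}$. Moreover $\bar t\le\Delta$: this follows from (12) if $z_{\rm mid}>0$, and otherwise $t=0$. By (14) and (19),
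$$
U\le\varphi(\bar t)+\omega(t)-\omega(\bar t)+\sigma^2\le1.006+(2\sigma+\sigma^2)\Delta^2+\theta\sigma\Delta+\sigma^2 .
$$
Adding (20) gives
$$
W\le2.012+\sigma\big[2\Delta^2+\theta\Delta-2(1-d)\big]+3\sigma^2 .
$$
We have $1-d=\Delta-\varepsilon$ and $\theta\le(\delta+\varepsilon)/2$. So the bracket is at most $\frac52\varepsilon-\frac32\delta(1-\delta)$, which is negative by (11). Thus $W<2.037$. ∎

### F.5 The last point

Suppose that $s_n<0$, so that there is no leftover side. The two expressions for $e_n$ give
$$
e_n\le x_n|s_n|,\qquad e_n\le d-x_n(1-x_n)\le d-x_n|s_n| .
$$
Hence $e_n\le\min\{d/2,\,x_n|s_n|\}\le h(x_n,|s_n|)$. This is the share of the last side. That share was not needed to cover any $d_k$ with $k<n$, so it covers $e_n$ in (13). Lemma F.2 now gives (10).

Suppose that $s_n\ge0$, and let the leftover side have $m$ steps and weight $W$. We have $e_n\le-x_ns_n\le-s_n^2$. If $m=1$, then $W+e_n$ is at most the share of this side, which is less than $\mu$ by (14). If $m\ge2$, then (12) and Lemma F.1 give
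$$
W+e_n\le X+\tfrac{m-1}2+\tfrac12\mathbf 1_{\{s_n>1/2\}}-s_n^2\le\tfrac m2+\tfrac14+\tfrac\alpha2\le m\mu .
$$
Together with (15) and Lemma F.2, this proves (10) and the proposition. ∎
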